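\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}

\title{Sharp Sample Sizes for Structural Resolution\\ under Nuisance-Tail Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolution-aware experimental design allows the true structural family to be excluded with probability at most $\alpha$, averaged over the worst $\delta$-fraction of nuisance states. We ask how many independent specimens, each with its own nuisance state, must be measured before a valid rule can name a single family. The answer is a single-specimen quantity $N$: the reciprocal cost of the cheapest alias between two families, with noise and nuisance charged to different budgets. For two families and $a=\log(1/\alpha)$, the required number lies between $(1-C\log a/a)N-32$ and $N+1$. The constant $C$ depends neither on the experiment nor on $\delta$, and both error terms have the best possible order. Even for simple hypotheses, this closes the factor-two gap in the classical distribution-free bounds. The proof rests on a distribution-free lower bound for orthant probabilities of random sums. For two families we also show that adaptive design gives no first-order gain over an independent lottery, that a lottery can save a factor of exactly $1+\log\delta/\log\alpha$ and no more, and that the limiting sample-size frontiers are characterized by monotonicity, homogeneity and concavity.
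\end{abstract}

\section{Introduction}

An experiment meant to discriminate between structural explanations is usually run on a specimen whose own properties are uncertain. An unusual specimen can make one explanation look like another. Fotias \cite{fotias} calls this cross-nuisance aliasing, and proposes Resolution-Aware Experimental Design (RAED) to account for it. The analyst reports a nonempty set of candidates for the structural family
\[
M\in\{1,\ldots,K\}.
\]
The probability of excluding $M$, averaged over the worst $\delta$-fraction of nuisance states, must not exceed $\alpha$. Experiments are ranked by the smallest expected set size compatible with this requirement.

When the best experiment still leaves several candidates, an obvious remedy is to run it on more specimens, such as further core samples or catalyst batches. This raises a question that \cite{fotias} does not consider: \emph{how many specimens does it take to break an alias?}

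The nuisance-averaged observation laws cannot answer it. In Table~\ref{tab:example} there are two families, three equally likely nuisance states and three noise-free measurements. After averaging, each measurement is a binary symmetric channel with error probability $1/3$ and Chernoff information $\chi=\frac12\log\frac98$. If measurements are assigned to specimens deterministically, the nuisance states decide whether a majority vote is wrong. Its average error must then be at most $\alpha\delta$, which takes about $\log(1/\alpha\delta)/\chi$ specimens. If they are assigned by rolling a die, each reading is wrong with probability $1/3$ at every nuisance state, and about $\log(1/\alpha)/\chi$ specimens suffice.

\begin{table}[H]
\centering
\begin{tabular}{c|ccc}
\toprule
$\theta$ & $e_1$ & $e_2$ & $e_3$\\
\midrule
1 & \textbf{wrong} & right & right\\
2 & right & \textbf{wrong} & right\\
3 & right & right & \textbf{wrong}\\
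\bottomrule
\end{tabular}
\caption{\textbf{Three aliased measurements of a binary structure.} Measurement $e_i$ reports the wrong family exactly when the specimen is in state $i$.}
\label{tab:example}
\end{table}

A general experiment mixes errors caused by noise with errors caused by nuisance, and a good rule trades one against the other. We determine this trade-off, in three parts.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A sharp sample-size law.} One quantity $N_e$ gives the required number of specimens, with leading constant one and a remainder of optimal order (Theorem~\ref{thm:main}). The bounds are uniform over experiments and tail levels, and they need no moment or boundedness condition on likelihood ratios.
\item \textbf{A description of all limiting frontiers.} For two families, $N_e$ is a nondecreasing, homogeneous, concave function of $\log(1/\alpha)$ and $\log(1/\alpha\delta)$. Up to scale and approximation, every such function occurs (Theorem~\ref{thm:frontier}).
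\item \textbf{The value of adaptivity and randomization.} For two families, no adaptive assignment of experiments to specimens beats the best independent lottery to first order (Theorem~\ref{thm:adaptive}). The saving in Table~\ref{tab:example} is the largest that a lottery can give (Corollary~\ref{cor:lottery}).
\end{enumerate}

After reviewing related work, we define $N_e$, state the sample-size law and turn to experiment choice. Proofs are sketched in the text and given in full in the appendices.

\section{Related Work}

\paragraph{Resolution-aware design.}
The decision problem and its validity criterion are those of \cite{fotias}, which uses the conditional value-at-risk of \cite{ru}. That paper computes the frontier of one noise-free cyclic experiment on one specimen. It also shows that certifying a learned rule can take order $1/(\alpha\delta)$ simulated nuisance states. We count a different resource: physical specimens, under a known model.

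\paragraph{Sample complexity of testing.}
At $\delta=1$ and $K=2$ our problem is simple binary testing. Chernoff \cite{chernoff} found its error exponent for a fixed pair of laws. The refinements in \cite{br,sgb} have remainders that depend on the pair, for instance through the variance of a tilted log-likelihood ratio. The classical bounds that hold for all pairs use the Hellinger affinity $\exp(-\beta)$ and leave a factor of two:
\[
\frac{\log(1/4\alpha)}{2\beta}\le n^\star\le\Bigl\lceil\frac{\log(1/\alpha)}{\beta}\Bigr\rceil .
\]
Pensia, Jog and Loh \cite{pjl} give constant-factor formulas for unequal error levels, and Vallinayagam, Pensia and Jog \cite{vpj} study the sample complexity of Huber-type robust testing. To our knowledge, the uniform remainder in Theorem~\ref{thm:main} is new already at $\delta=1$.

\paragraph{Convex hypotheses and arbitrarily varying sources.}
At $\delta=0$ the nuisance states vary arbitrarily between specimens. The exponents for a fixed model are known \cite{fu,bhlp}. Uniform bounds come from the Le Cam--Birg\'e theory of testing convex hulls \cite{lecam,birge}. The tests of Goldenshluger, Juditsky and Nemirovski \cite{gjn} are guaranteed to be within a factor, tending to two, of the optimal sample size. Our score formula extends their exponential-moment construction from a supremum over nuisance states to an $L^p$ norm. The duality between such norms and relative entropy is familiar from hypercontractivity \cite{ag}. For a fixed finite experiment, the method of types would give the first-order limit at intermediate $\delta$ too, but with an error that grows with the alphabet sizes.

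\paragraph{Adaptive and randomized design.}
Hayashi \cite{hayashi} showed that adaptivity does not improve the error exponents for discriminating two fixed classical channels. Theorem~\ref{thm:adaptive} is a uniform version for all tail levels, in which a lottery replaces the best single input. Randomization as a protection against unfavourable experimental units is classical; see \cite{wu}.

\paragraph{Probability tools.}
Lemma~\ref{lem:orthant} is a multivariate relative of Feige's inequality for nonnegative sums \cite{feige}. Its polynomial probability is of the kind found in Beck's theorem on signed vector sums \cite{beck}. We use neither result in its proof. The adaptive lower bound follows the idea of Blackwell approachability \cite{blackwell} and uses the diagonal case of the barrier argument of Batson, Spielman and Srivastava \cite{bss}.

\section{Replicated Experiments and the Cost of Aliasing}

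\subsection{Specimens and validity}

Family $k$ has a nuisance space $\Theta_k$ with probability law $\mu_k$. An experiment $e$ gives observation laws $P^e_{k,\theta}$ on a space $\cY$, and all spaces are standard Borel. We usually drop the superscript. We write $w\otimes P_k$ for the joint law of $\theta\sim w$ and $Y\sim P_{k,\theta}$, and $\bar P_k$ for the $Y$-marginal of $\mu_k\otimes P_k$. The experiment is \emph{finite} if $\cY$ and all $\Theta_k$ are finite and each $\mu_k$ has full support. At $\delta=0$ we consider only finite experiments.

The replicated experiment $e^n$ has nuisance state $(\theta_1,\ldots,\theta_n)\sim\mu_k^n$ and conditionally independent observations $Y_i\sim P_{k,\theta_i}$. A rule returns a randomized nonempty set $\Gamma$ of families. Its loss $L_k(\theta_1,\ldots,\theta_n)$ is the conditional probability, under family $k$, that $k\notin\Gamma$. The rule is \emph{valid} if, for every $k$,
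\[
\rho_\delta(L_k):=\inf_{\eta\in\R}\Bigl\{\eta+\frac1\delta\E_{\mu_k^n}(L_k-\eta)_+\Bigr\}\le\alpha,
\qquad\text{with }\rho_0(L_k):=\max L_k .
\]
The RAED value $V^\star_{e^n}(\alpha,\delta)$ is the infimum of $\E|\Gamma|$ over valid rules. The expectation is under $\sum_k\pi_k\bar P_k^n$, for given positive structural weights $\pi_k$ summing to one. Our main object is
\[
n_e^\star(\alpha,\delta):=\min\{n\ge1:\text{some valid rule for $e^n$ always returns a singleton}\}.
\]
For a finite experiment this is the first $n$ with $V^\star_{e^n}(\alpha,\delta)=1$.

Throughout, $0<\alpha<1/4$, $0\le\delta\le1$, and
\[
a=\log\frac1\alpha,\qquad b=\log\frac1\delta,\qquad c=a+b.
\]
The letter $C$ denotes a universal constant whose value may change between occurrences.

\subsection{Scores and aliases}

For a measurable score $f:\cY\to\R$, put
\[
\Lambda_{k,p}(f)=\log\bigl\|\theta\mapsto\E_{P_{k,\theta}}\exp f(Y)\bigr\|_{L^p(\mu_k)},
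\qquad
N_k(f)=\inf_{s>0,\ 1\le p<\infty}\frac{a+b/p}{-\Lambda_{k,p}(sf)}.
\]
The infimum is over pairs $(s,p)$ with positive denominator, and $\inf\varnothing=\infty$. At $\delta=0$ we use only $p=\infty$, with numerator $a$. Define
\begin{equation}
N_e:=\max_{j\ne k}\ \inf_f\ \max\{N_j(f),N_k(-f)\}.
\label{eq:N}
\end{equation}

This quantity has a dual description. For a law $T$ on $\Theta_k\times\cY$ with marginals $T_\Theta$ and $T_Y$, define the \emph{noise cost} and the \emph{total cost}
\[
E_k(T)=\KL(T\,\|\,T_\Theta\otimes P_k),
\qquad
F_k(T)=\KL(T\,\|\,\mu_k\otimes P_k)=E_k(T)+\KL(T_\Theta\|\mu_k).
\]
An \emph{alias} between families $j\ne k$ is a pair $(T_j,T_k)$ with the same $Y$-marginal.

\begin{proposition}[Score--alias duality]
\label{prop:dual}
For a finite experiment,
\begin{equation}
\frac1{N_e}=\min_{j\ne k}\ \min_{\text{aliases }(T_j,T_k)}\ \max_{i\in\{j,k\}}\ \max\Bigl\{\frac{E_i(T_i)}{a},\frac{F_i(T_i)}{c}\Bigr\}.
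\label{eq:dual}
\end{equation}
The terms $F_i/c$ are omitted at $\delta=0$.
\end{proposition}

Thus each family has a budget of $\log(1/\alpha\delta)$ for imitating its rival, and at most $\log(1/\alpha)$ of it may be spent on noise. The proof is in Appendix~\ref{app:prelim}.

\subsection{Relationship to classical criteria}
\label{sec:classical}

Let $\Ch(P,Q)=\min_R\max\{\KL(R\|P),\KL(R\|Q)\}$ be the Chernoff information, and let $\chi_e=\min_{j\ne k}\Ch(\bar P_j,\bar P_k)$. The chain rule gives $E_k(T)=\min_w\KL(T\|w\otimes P_k)$. It also shows that, given $T_Y=R$, the least total cost is $\KL(R\|\bar P_k)$, and the least noise cost is the divergence from $R$ to the convex hull of $\{P_{k,\theta}\}$. Hence \eqref{eq:dual} has the following special cases.
\begin{itemize}[leftmargin=1.5em]
\item If $\delta=1$, or if the observation laws do not depend on the nuisance, then $N_e=a/\chi_e$.
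\item If $\delta>0$ and $Y$ is a function of $(M,\theta)$, then $N_e=c/\chi_e$.
\item If $\delta=0$, then $a/N_e$ is the least Chernoff information between the convex hulls of two families.
\end{itemize}

The linear Gaussian model shows what happens in between. Let $Y=\pm m+\theta+\varepsilon$, with independent $\theta\sim\mathcal N(0,\Sigma_1)$ and $\varepsilon\sim\mathcal N(0,\Sigma_0)$, positive definite covariances and $m\ne0$. For $\delta>0$,
\begin{equation}
N_e=\inf_{p\ge1}\frac{2(a+b/p)}{m^\top(\Sigma_0+p\Sigma_1)^{-1}m}.
\label{eq:gauss}
\end{equation}
Tail protection therefore inflates the nuisance covariance in the Mahalanobis criterion. Formula \eqref{eq:gauss} is also proved in Appendix~\ref{app:prelim}.

\section{Sample Size and Structural Resolution under Tail Validity}

\subsection{A uniform sample-size law}

\begin{theorem}[Number of specimens needed for singleton resolution]
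\label{thm:main}
The following hold for every experiment and every tail level.
\begin{enumerate}[label=(\roman*)]
\item Pairwise comparisons of additive scores $\sum_i f(Y_i)$ achieve
\[
n_e^\star\le\Bigl(1+\frac{\log(K-1)}a\Bigr)N_e+1.
\]
\item $n_e^\star\ge N_e/C$. In particular, $n_e^\star$ is finite exactly when $N_e$ is.
\item If $N_e<\infty$, then
\[
n_e^\star\ge\Bigl(1-C\,\frac{\log a}{a}\Bigr)N_e-32 .
\]
\end{enumerate}
\end{theorem}

Neither error term in (iii) can be improved in order. For the relative term, take $\delta=1$ in the scalar Gaussian model with total variance one. Then $N_e=2a/m^2$ and $n_e^\star=\lceil z_\alpha^2/m^2\rceil$, where $z_\alpha$ is the upper normal quantile. As $m\to0$, their ratio tends to $z_\alpha^2/2a=1-(\log a+O(1))/2a$. For the additive term, take a binary symmetric channel with error probability $\alpha$ and no nuisance. It has $n_e^\star=1$, whereas $N_e\to2$ as $\alpha\to0$.

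The main step in the proof is the following inequality. Vectors are compared coordinatewise.

\begin{lemma}[Distribution-free orthant bound]
\label{lem:orthant}
Let $X_1,X_2,\ldots$ be independent and identically distributed, with finitely many values in $[0,\infty)^d$. For every $n$,
\[
\Pr\{X_1+\cdots+X_n\le(n+8d)\,\E X_1\}\ge(n+8d)^{-22d^2}.
\]
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Part (i) combines an exponential Markov inequality with $\rho_\delta(L)\le\delta^{-1/p}\|L\|_p$. For the converse, generate data from the cheapest alias. A singleton rule must exclude one of the two aliased families. This contradicts validity provided that four log-likelihood ratios, a noise cost and a total cost for each family, stay within budget together with a probability that is not too small.

Concentration inequalities cannot give this uniformly, since one specimen may carry a constant fraction of a budget. Instead we group the specimens into at most $\lceil a\rceil$ blocks and apply Lemma~\ref{lem:orthant} with $d=4$. The price is $32$ extra blocks and a factor polynomial in $a$.

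To prove the lemma, we expose a fixed fraction of the remaining summands and tilt the rest so that their mean cancels the observed deviation. In the norm defined by the block's own first absolute moments, the deviation is small enough to be cancelled at bounded entropy cost with probability at least $1/2$. Only $O(\log n)$ such corrections are needed. Appendix~\ref{app:main} gives the details.

\paragraph{Beyond singleton resolution.}
The same costs determine the whole RAED value in the limit. For a finite experiment, let
\[
\cB_k(t)=\{T_Y:\ tE_k(T)\le a,\ tF_k(T)\le c\},
\qquad
N_{j\to k}=\sup\{t>0:\bar P_j\in\cB_k(t)\},
\]
with $\sup\varnothing=0$. The set $\cB_k(t)$ contains the observation laws that family $k$ can afford to imitate on $t$ specimens. Note that $N_{k\to k}=\infty$.

\begin{proposition}[Limiting candidate-set size]
\label{prop:stairs}
For a finite experiment and any $t>0$ different from all $N_{j\to k}$,
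\[
\lim_{m\to\infty}V^\star_{e^{\lceil mt\rceil}}(\alpha^m,\delta^m)=\sum_j\pi_j\,\#\{k:N_{j\to k}>t\}.
\]
\end{proposition}

\subsection{Which Tail frontiers occur}

Regard $N_e$ as a function on the cone $\mathcal K=\{(a,c):0<a\le c<\infty\}$. It is homogeneous, so Theorem~\ref{thm:main} gives $n_e^\star(\alpha^m,\delta^m)/m\to N_e(a,c)$. Call a function $\Psi:\mathcal K\to(0,\infty)$ \emph{admissible} if it is concave, homogeneous of degree one, and nondecreasing in the coordinatewise order.

\begin{theorem}[Characterization of sample-size frontiers]
\label{thm:frontier}
Let $K=2$.
\begin{enumerate}[label=(\roman*)]
\item If $e$ is finite and $0<\chi_e<\infty$, then $N_e$ is admissible.
\item For every admissible $\Psi$ and finite set $S\subset\mathcal K$, there are finite experiments $e_r$ with binary observations such that $rN_{e_r}\to\Psi$ on $S$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

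The proof is in Appendix~\ref{app:frontier}. Concavity lets one plan for a rare tail from a common one. At fixed $\alpha$, for $0<\delta<\delta_1<1$,
\[
N_e|_{\delta}\le N_e|_{1}+\frac{\log\delta}{\log\delta_1}\bigl(N_e|_{\delta_1}-N_e|_{1}\bigr),
\]
where the subscript is the tail level.

By contrast, the preferred experiment can change in any prescribed pattern as $\delta$ decreases. Assign finitely many tail levels to experiments in any way. Give each experiment the minimum of the tangent planes to $\sqrt{ac}$ at its assigned points. These functions are admissible, and each is strictly the smallest at its own points. Part (ii), with a common large $r$ and a product nuisance space, realizes this ranking.

\section{Randomized and Adaptive Experiment Choice}

Let $K=2$, and let $\cE$ be a finite library of finite experiments with common nuisance spaces and laws. One member of $\cE$ may be an entire protocol of measurements on a specimen. An \emph{adaptive design} chooses the experiment for each new specimen at random, with probabilities that depend on earlier choices and observations. Losses remain conditional on the nuisance states only. Let $n^\star_\cE$ be the least number of specimens for which some adaptive design has a valid singleton rule.

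A probability vector $\xi$ on $\cE$ defines a \emph{lottery} $e_\xi$: draw $e\sim\xi$ and observe $(e,Y)$. Put $N_\cE=\inf_\xi N_{e_\xi}$.

\begin{theorem}[Independent lotteries are first-order optimal]
\label{thm:adaptive}
For every such library with $N_\cE<\infty$,
\[
\Bigl(1-C\Bigl(\frac{\log a}{a}\Bigr)^{1/3}\Bigr)N_\cE-C\sqrt{N_\cE}\ \le\ n^\star_\cE\ \le\ N_\cE+1 .
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:adaptive}.}
An unfavourable nuisance region must be fixed before the design runs, and the design can react to it. For each weighting of the four costs, a minimax argument gives one pair of nuisance laws that is cheap against every experiment in the library. Changing the weights between blocks keeps all four costs within budget. The weights range over a small grid in $\R^4$, whatever the size of the library. Their whole sequence can therefore be guessed in advance, at a cost of $o(a)$ in log-probability. The complete proof is in Appendix~\ref{app:adaptive}.

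\begin{corollary}[Largest gain from randomization]
\label{cor:lottery}
Let $\delta>0$, and let $\hat e$ maximize $\chi_e$ over $\cE$. Then
\[
N_\cE\le\min_{e\in\cE}N_e\le N_{\hat e}\le\Bigl(1+\frac{\log\delta}{\log\alpha}\Bigr)N_\cE .
\]
For the library in Table~\ref{tab:example}, the last two inequalities are equalities.
\end{corollary}

\begin{proof}
Recall that $\Ch(P,Q)=-\log\inf_{0<s<1}\sum_yP(y)^sQ(y)^{1-s}$. For a lottery the sum is linear in $\xi$, so $\chi_{e_\xi}\le\chi_{\hat e}$. By monotonicity of \eqref{eq:dual},
\[
N_{e_\xi}(a,c)\ge N_{e_\xi}(a,a)\ge a/\chi_{\hat e},
\qquad
N_{\hat e}(a,c)\le N_{\hat e}(c,c)=c/\chi_{\hat e}.
\]
This proves the inequalities. In Table~\ref{tab:example} each experiment is noise-free, so $N_e=c/\chi$. Under the uniform lottery, a score that ignores $e$ sees a nuisance-free channel, so $N_\cE\le a/\chi$.
\end{proof}

\section{Discussion}

On one specimen, nuisance-averaged information can misjudge valid set size by a factor proportional to $K$ \cite{fotias}. On the scale of specimens, the damage done by averaging is limited, because $a/\chi_e\le N_e\le c/\chi_e$. At the operating point $\alpha=\delta=0.05$ used in \cite{fotias}, these bounds differ by a factor of two. The two experiments in its cyclic construction sit at the two ends: the nuisance-independent one attains the lower bound, and the aliased one attains the upper bound.

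The scores that achieve the law need not be nuisance-averaged likelihood ratios. They minimize an exponential loss that is averaged over noise first and then measured in $L^p$ over nuisance states. This is a problem about one specimen, although validity concerns the joint nuisance state of all of them.

The results have limits. The upper bounds are explicit, but the constant $C$ produced by our proofs is large, so the lower bounds are not numerically informative at $\alpha=0.05$. The leading constant is identified only when $\log K=o(a)$. The adaptive theorem concerns two families and a fixed number of specimens, and we do not claim that its remainder is optimal. Finally, the specimens must have independent nuisance states. A component shared by all of them is not covered.

\section{Conclusion}

The number of specimens needed for valid singleton resolution is governed by the cheapest alias between two families, with separate limits on its noise cost and its total cost. This law is sharp uniformly over experiments and tail levels. For two families it determines the possible limiting frontiers, and it shows that an independent lottery with an additive score is an optimal design to first order.

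\appendix

\section{Notation and Technical Preliminaries}
\label{app:prelim}

We write $Rf$ for the mean of $f$ under $R$. For $\delta>0$, the functional $\rho_\delta(L)$ is the largest mean of $L$ under a probability law whose density relative to the nuisance law is at most $1/\delta$. It is therefore subadditive, and H\"older's inequality gives $\rho_\delta(L)\le\delta^{-1/p}\|L\|_p$.

Let $L$ be the conditional probability of $\{\sum_if(Y_i)\ge0\}$ under family $k$. Then $L\le\prod_i\E_{P_{k,\theta_i}}\exp(sf)$ for $s>0$, so
\begin{equation}
\rho_\delta(L)\le\exp\{b/p+n\Lambda_{k,p}(sf)\}.
\label{eq:chernoff}
\end{equation}
This also holds at $\delta=0$ with $p=\infty$ and $b/p$ read as zero.

If $Z=\log(T/T')$ for probability laws $T\ll T'$ on a finite set, then $T\{Z<-u\}\le\exp(-u)$. Hence, under $T$,
\begin{equation}
\E(Z+\kappa)_+\le\E Z+\kappa+\exp(-\kappa)\quad(\kappa\ge0),
\qquad
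\E Z_+\le\E Z+\sqrt{\E Z/2}.
\label{eq:neg}
\end{equation}
The second bound follows from $\E Z_-\le\sum(T'-T)_+$ and Pinsker's inequality.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The costs are convex and continuous on the compact convex set $\{T\ll\mu_k\otimes P_k\}$, and infinite elsewhere. So $\cB_k(t)$ is compact and convex, and it contains $\bar P_k$. Apply the Gibbs variational formula first to the conditional law of $Y$ and then to the law of $\theta$. This gives
\begin{equation}
\Lambda_{k,p}(f)=\max_T\bigl\{T_Yf-(1-1/p)E_k(T)-F_k(T)/p\bigr\}.
\label{eq:gibbs}
\end{equation}
We claim that, for $t>0$,
\begin{equation}
t>N_k(f)\quad\Longleftrightarrow\quad\max_{R\in\cB_k(t)}Rf<0 .
\label{eq:sep}
\end{equation}
For $R\in\cB_k(t)$, \eqref{eq:gibbs} gives $sRf\le\Lambda_{k,p}(sf)+(a+b/p)/t$. This proves the forward implication.

Conversely, $T=\mu_k\otimes P_k$ satisfies both cost constraints strictly. By Lagrange duality there are $u,v\ge0$ with
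\[
\max_T\{T_Yf-uE_k(T)-vF_k(T)\}+(ua+vc)/t<0 .
\]
We may increase $v$ slightly to make it positive. Put $s=1/(u+v)$ and $p=(u+v)/v$. By \eqref{eq:gibbs}, the display becomes $\Lambda_{k,p}(sf)+(a+b/p)/t<0$, so $t>N_k(f)$. At $\delta=0$, omit $v$, make $u$ positive and take $p=\infty$.

Constants can be added to $f$. So \eqref{eq:sep} and strict separation show that $t>\inf_f\max\{N_j(f),N_k(-f)\}$ exactly when $\cB_j(t)\cap\cB_k(t)=\varnothing$. This is \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gauss}]
For the family with mean $-m$, the score $f(y)=v^\top y$ has
\[
\Lambda_p(f)=-v^\top m+\tfrac12v^\top(\Sigma_0+p\Sigma_1)v .
\]
Minimizing over $v$ and using symmetry gives the upper bound on $N_e$.

For the lower bound, shift the nuisance of this family by $x$ and its noise by $m-x$, and shift the other family oppositely. This is an alias. Its costs are $E=\frac12(m-x)^\top\Sigma_0^{-1}(m-x)$ and $F=E+D$, where $D=\frac12x^\top\Sigma_1^{-1}x$. The inequality ``$\ge$'' in \eqref{eq:gibbs} holds on general spaces, and by truncation for unbounded scores. Hence so does the forward implication of \eqref{eq:sep}. With the convex minimax theorem, this yields
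\[
\frac1{N_e}\le\min_x\max\Bigl\{\frac Ea,\frac Fc\Bigr\}
=\sup_{p\ge1}\min_x\frac{E+D/p}{a+b/p}
=\sup_{p\ge1}\frac{m^\top(\Sigma_0+p\Sigma_1)^{-1}m}{2(a+b/p)}.\qedhere
\]
\end{proof}

\section{Proofs for the Sample-Size Law}
\label{app:main}

\subsection{The orthant bound}

\begin{proof}[Proof of Lemma~\ref{lem:orthant}]
Let $P$ be the law of $X_1$, and let $\mathcal C$ be the relative interior of the convex hull of its support. For $z\in\mathcal C$, let $I_P(z)$ be the least value of $\KL(R\|P)$ over laws $R$ with mean $z$. Put $r=8d$, $\gamma=22d^2$ and $S_n=X_1+\cdots+X_n$. We prove by induction on the integer $t\ge r$ that
\begin{equation}
\Pr\{S_{t-r}\le tz\}\ge t^{-\gamma}\exp\{-tI_P(z)\}\qquad\text{for all }z\in\mathcal C .
\label{eq:induct}
\end{equation}
The lemma is the case $z=\E X_1$. For $t=r$ the probability is one, because $z\ge0$.

Let $t>r$, and put $\ell=\lfloor t/(r+1)\rfloor\ge1$ and $t'=t-\ell\ge r\ell$. Define
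\[
W=S_\ell-\ell z,\qquad z'=z-W/t' .
\]
The event in \eqref{eq:induct} says that the next $t'-r$ summands add up to at most $t'z'$.

\emph{Tilting.} Since $z\in\mathcal C$, some exponential tilt $Q(x)\propto P(x)\exp\langle\eta,x\rangle$ has mean $z$. It satisfies $\log(Q(x)/P(x))=I_P(z)+\langle\eta,x-z\rangle$. Therefore, when $z'\in\mathcal C$,
\[
\frac{\mathrm dP^\ell}{\mathrm dQ^\ell}=\exp\{-\ell I_P(z)-\langle\eta,W\rangle\},
\qquad
t'I_P(z')=t'I_Q(z')+t'I_P(z)-\langle\eta,W\rangle .
\]
Condition on the first $\ell$ summands and use the induction hypothesis. The terms in $\eta$ cancel, leaving
\begin{equation}
\Pr\{S_{t-r}\le tz\}\ge(t')^{-\gamma}\exp\{-tI_P(z)\}\;\E_{Q^\ell}\bigl[\mathbf 1\{z'\in\mathcal C\}\exp\{-t'I_Q(z')\}\bigr].
\label{eq:step}
\end{equation}
We show that the last expectation is at least $\frac12\exp(-d/2)$. From now on, expectations are under $Q^\ell$, so $\E W=0$.

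\emph{Size of the deviation.} On the linear span of the values of $W$, the function $\|v\|=\E|\langle v,W\rangle|$ is a norm. It is the support function of the symmetric compact convex set
\[
\mathcal Z=\{\E[uW]:u=u(X_1,\ldots,X_\ell),\ |u|\le1\}.
\]
Thus $\mathcal Z$ is the unit ball of the dual norm $\|\cdot\|_*$. By Auerbach's lemma, the span has biorthogonal bases $(v_i)$ and $(v_i^*)$ with $\|v_i\|=\|v_i^*\|_*=1$. From $W=\sum_i\langle v_i,W\rangle v_i^*$ we get $\E\|W\|_*\le d$. Hence $W\in2d\mathcal Z$ with probability at least $1/2$.

\emph{Cost of cancelling it.} Fix a value $w\in2d\mathcal Z$, and write $-w=2d\,\E[uW]$ with $|u|\le1$. Put $\tau=2d\ell/t'\le1/4$. The function $1+\tau(u-\E u)$ is a probability density relative to $Q^\ell$, and it is at least $1/2$. The law it defines gives $W$ the mean $-\ell w/t'$. Its relative entropy is at most its $\chi^2$-divergence, which is at most $\tau^2$.

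Let $R$ be the average of the $\ell$ marginals of this law. Then $R$ has the same support as $Q$ and has mean $z-w/t'$, so that point lies in $\mathcal C$. Relative entropy is convex, and it is superadditive with respect to a product reference law. Hence $\KL(R\|Q)\le\tau^2/\ell$, and
\[
t'I_Q(z-w/t')\le4d^2\ell/t'\le d/2 .
\]
This proves the bound on the expectation in \eqref{eq:step}.

Finally, $\ell\ge t/(2r+2)$ gives $(t/t')^\gamma\ge\exp\{22d^2/(16d+2)\}\ge2\exp(d/2)$. This closes the induction.
\end{proof}

\subsection{Change of measure}

The next lemma applies to finite experiments, including adaptive ones. Write $\boldsymbol\theta$ for the vector of nuisance states, $\mathbf y$ for all the data, and $P_k(\mathbf y\mid\boldsymbol\theta)$ for their conditional law.

\begin{lemma}
\label{lem:com}
Let $\mathbb T$ be a law of $(\boldsymbol\theta,\mathbf y)$, and let $\mathbb W$ be a law of $\boldsymbol\theta$. Put
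\[
G=\log\frac{\mathbb T(\boldsymbol\theta,\mathbf y)}{\mathbb W(\boldsymbol\theta)P_k(\mathbf y\mid\boldsymbol\theta)},
\qquad
H=\log\frac{\mathbb T(\boldsymbol\theta,\mathbf y)}{\mu_k^n(\boldsymbol\theta)P_k(\mathbf y\mid\boldsymbol\theta)} .
\]
For every valid rule, $0\le x\le1$ and $h\ge0$,
\[
\mathbb T\{k\notin\Gamma,\ G\le xa+h,\ H\le xc+h\}\le\exp\{h-(1-x)a\}.
\]
At $\delta=0$ the condition on $H$ is omitted.
\end{lemma}

\begin{proof}
The measure $v=\min\{\mathbb W,\mu_k^n/\delta\}$ can be increased to a probability law that is still at most $\mu_k^n/\delta$. Since $L_k\ge0$, validity gives $\sum vL_k\le\alpha$. At $\delta=0$ the same holds with $v=\mathbb W$. Under the stated conditions on $G$ and $H$,
\[
v(\boldsymbol\theta)P_k(\mathbf y\mid\boldsymbol\theta)=\mathbb T(\boldsymbol\theta,\mathbf y)\exp\{-\max(G,H-b)\}\ge\mathbb T(\boldsymbol\theta,\mathbf y)\exp(-xa-h).
\]
Multiply by the probability of excluding $k$ given $\mathbf y$, and sum.
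\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} Replacing $a$ by $a+\log(K-1)$, with $b$ fixed, multiplies \eqref{eq:N} by at most $1+\log(K-1)/a$. Let $n$ exceed the resulting bound. By \eqref{eq:chernoff}, each pair of families has an additive score whose sign errs with Tail risk at most $\alpha/(K-1)$ under either family. Report the family that wins all its comparisons, or any family if there is none. This rule is valid by subadditivity.

\medskip\noindent
\emph{Lower bounds for finite experiments with $\delta>0$.} Suppose that $n$ specimens suffice, and let $0<t\le N_e$ be finite. By \eqref{eq:dual}, two families, called $0$ and $1$, have an alias with $E_k(T_k)\le a/t$ and $F_k(T_k)\le c/t$. Couple $T_0$ and $T_1$ so that they share $Y$, and draw specimens independently from this coupling.

Take $\mathbb W$ to be a power of $(T_k)_\Theta$ in Lemma~\ref{lem:com}. The resulting vector $(G_0,H_0,G_1,H_1)$ is a sum of independent, identically distributed terms, each with mean at most $\mathbf q/t$, where $\mathbf q=(a,c,a,c)$. A singleton excludes at least one of the two families. So, with $h$ added to each coordinate,
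\begin{equation}
\Pr\{(G_0,H_0,G_1,H_1)\le x\mathbf q+h\}\le2\exp\{h-(1-x)a\}\qquad(0\le x\le1,\ h\ge0).
\label{eq:pair}
\end{equation}
This holds for any number of specimens that is at least $n$, because the rule may ignore the extra ones.

For (ii), take $x=1/4$ and $h=0$, and put $y=n/t$. By \eqref{eq:neg} and Markov's inequality, each of the four conditions fails with probability at most $4(y+\sqrt y)$. Hence
\[
1-16(y+\sqrt y)\le2\cdot4^{-3/4}<3/4,
\]
which forces $y\ge1/C$.

For (iii), use $B$ blocks of $\ell$ specimens, where $\ell=\lceil n/a\rceil$ and $B=\lceil n/\ell\rceil\le\lceil a\rceil$. Let $Z_i\in\R^4$ be the contribution of block $i$, and put $X_i=(Z_i+\log a)_+$. By \eqref{eq:neg},
\[
\E X_i\le\ell\mathbf q/t+\log a+1/a .
\]
Lemma~\ref{lem:orthant} shows that, with probability at least $a^{-C}$,
\[
\sum_{i\le B}Z_i\le\sum_{i\le B}X_i-B\log a\le x\mathbf q+C\log a,
\qquad x:=\frac{(B+32)\ell}{t}.
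\]
If $x\le1$, then \eqref{eq:pair} gives $(1-x)a\le C\log a$. So $x\ge1-C\log a/a$ in every case. Also
\[
(B+32)\ell\le n-1+33\ell\le n+32+33n/a .
\]
Take $t=N_e$. If $n\le N_e$, these two bounds give (iii), and otherwise (iii) is trivial.

\medskip\noindent
\emph{The endpoint $\delta=0$.} Put $\kappa=\max_{k,\theta}\log(1/\mu_k(\theta))$. Since $F_k\le E_k+\kappa$, \eqref{eq:dual} gives
\begin{equation}
\frac1{N_e(a,\infty)}\le\frac1{N_e(a,c)}\le\frac1{N_e(a,\infty)}+\frac\kappa c .
\label{eq:limit}
\end{equation}
A rule valid at $\delta=0$ is valid at every positive $\delta$. Letting $c\to\infty$ proves both lower bounds.

\medskip\noindent
\emph{General spaces with $\delta>0$.} Suppose that $n$ specimens suffice, and let $\alpha<\alpha'<1/4$. Take an increasing sequence of finite partitions that generates the $\sigma$-field of $\cY$. By martingale convergence in $L^1(\sum_k\bar P_k^n)$, the rule can be approximated by randomized singleton rules that see only the cells containing the observations. A change of $\epsilon$ in $L^1(\bar P_k^n)$ changes Tail risk by at most $\epsilon/\delta$. Fix a partition and such a rule with all Tail risks below $\alpha'$.

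Each nuisance state now determines a vector of cell probabilities. Round it at random, without bias, to a vertex of the simplex containing it in a fine triangulation. Declare the rounded vector to be the nuisance state. This defines a finite experiment $e'$. Under the rounding coupling, losses change by at most $n$ times the mesh in total variation. So the rule is valid for $e'$ at $(\alpha',\delta)$ once the mesh is small.

Every score for $e'$ is a score for $e$. By Jensen's inequality, its value of $\Lambda_{k,p}$ is no larger in $e$. With $a'=\log(1/\alpha')$, it follows that
\[
N_{e'}(a',a'+b)\ge N_e(a',a'+b)\ge(a'/a)N_e(a,a+b).
\]
Apply the finite case to $e'$ and let $\alpha'\downarrow\alpha$.\qed

\subsection{Limiting values and frontiers}
\label{app:frontier}

\begin{proof}[Proof of Proposition~\ref{prop:stairs}]
Put $n=\lceil mt\rceil$. For each pair with $N_{j\to k}<t$, choose $t'\in(N_{j\to k},t)$. Then choose $f$ with $\bar P_jf>0>\max_{R\in\cB_k(t')}Rf$, and exclude $k$ whenever $\sum_if(Y_i)\ge0$.

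By \eqref{eq:sep} and \eqref{eq:chernoff}, this event has $\delta^m$-Tail risk at most $\alpha^{mt/t'}=o(\alpha^m)$ under family $k$. Under $\bar P_j^n$ its probability tends to one. The rule that combines these exclusions is therefore valid for large $m$. It retains the true family with probability tending to one, so replacing an empty set by a singleton costs $o(1)$. This proves the upper bound.

If $t<N_{j\to k}$, choose $t'\in(t,N_{j\to k})$ and a law $T$ that witnesses $\bar P_j\in\cB_k(t')$. Apply Lemma~\ref{lem:com} at $(\alpha^m,\delta^m)$, with $\mathbb T=T^n$, $\mathbb W=T_\Theta^n$, $h=0$ and a fixed $x\in(t/t',1)$. By the law of large numbers, the conditions on $G$ and $H$ hold with probability tending to one. Hence $\bar P_j^n\{k\notin\Gamma\}\to0$, uniformly over valid rules. This proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(i) Monotonicity and homogeneity are immediate from \eqref{eq:dual}, and they give $a/\chi_e\le N_e\le c/\chi_e$. Suppose that optimal aliases at $(a_1,c_1)$ and $(a_2,c_2)$ give the values $t_1$ and $t_2$. Mix them with weights $t_i/(t_1+t_2)$. By convexity, the mixture has noise costs at most $(a_1+a_2)/(t_1+t_2)$ and total costs at most $(c_1+c_2)/(t_1+t_2)$. So $N_e$ is superadditive, and hence concave.

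(ii) Write $S=\{(a_i,c_i):i\le m\}$, and put $(u_i,v_i)=(a_i,c_i)/\Psi(a_i,c_i)$. In $e_r$, one family always emits $1$. For each $i$, the other family has a nuisance state of mass $m^{-1}\exp\{-r(v_i-u_i)\}$, which emits $1$ with probability $\exp(-ru_i)$ and $0$ otherwise. Any remaining mass emits $0$.

An alias of finite cost must emit $1$ surely. It is thus described by a law $w$ on these $m$ states. With $\bar u=\sum w_iu_i$ and $\bar v=\sum w_iv_i$, its nonzero costs are $E=r\bar u$ and $F\in[r\bar v,r\bar v+\log m]$. Therefore
\[
rN_{e_r}(a,c)\longrightarrow\max_w\min\{a/\bar u,\,c/\bar v\}.
\]
At $(a_i,c_i)$, the point mass at $i$ shows that this limit is at least $\Psi(a_i,c_i)$. Conversely, if $t\bar u\le a$ and $t\bar v\le c$, admissibility gives
\[
\Psi(a,c)\ge t\Psi(\bar u,\bar v)\ge t\sum_iw_i\Psi(u_i,v_i)=t .\qedhere
\]
\end{proof}

\section{Proofs for Adaptive Experiment Choice}
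\label{app:adaptive}

Call the families $0$ and $1$, and write $|\lambda|$ for the sum of the coordinates of $\lambda$.

\begin{lemma}[Nuisance laws common to the library]
\label{lem:saddle}
Let $\delta>0$, $0<t\le N_\cE$ and $\lambda=(au_0,cv_0,au_1,cv_1)\in(0,\infty)^4$. There are laws $w_0,w_1$ such that every $e\in\cE$ has an alias $(T_0^e,T_1^e)$ with
\begin{equation}
\sum_{k=0,1}\bigl\{u_k\KL(T_k^e\|w_k\otimes P_k^e)+v_k\KL(T_k^e\|\mu_k\otimes P_k^e)\bigr\}\le|\lambda|/t .
\label{eq:saddle}
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma_k=u_k+v_k$ and $\sigma=\sigma_0+\sigma_1$, and define
\[
A_e(w)=\sum_y\prod_{k=0,1}\Bigl(\sum_\theta w_k(\theta)^{u_k/\sigma_k}\mu_k(\theta)^{v_k/\sigma_k}P^e_{k,\theta}(y)\Bigr)^{\sigma_k/\sigma}.
\]
Minimize the left side of \eqref{eq:saddle} first over the conditional laws of the nuisance given $Y$, and then over the common law of $Y$. By the Gibbs formula, the minimum is $-\sigma\log A_e(w)$.

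Weighted geometric means are concave and nondecreasing, so $A_e$ is continuous and concave in $w=(w_0,w_1)$. Moreover $A_{e_\xi}=\sum_e\xi_eA_e$. For each $\xi$ we have $t\le N_{e_\xi}$. Taking $w$ to be the nuisance marginals of an optimal alias in \eqref{eq:dual} gives
\[
\max_w\sum_e\xi_eA_e(w)\ge\exp\{-|\lambda|/(t\sigma)\}.
\]
By the minimax theorem, a single $w$ satisfies $A_e(w)\ge\exp\{-|\lambda|/(t\sigma)\}$ for all $e$.
\end{proof}

The next lemma is the diagonal case of the upper-barrier argument in \cite{bss}.

\begin{lemma}[Balancing four costs]
\label{lem:barrier}
For every $B\ge1$, there is a rule that chooses $\lambda^i\in(0,\infty)^4$ with $|\lambda^i|\le1$ from the earlier vectors $x^1,\ldots,x^{i-1}\in[0,\infty)^4$, and has the following property. If $\langle\lambda^i,x^i\rangle\le1$ for all $i\le B$, then every coordinate of $\sum_{i\le B}x^i$ is at most $(\sqrt B+2)^2$.
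\end{lemma}

\begin{proof}
Put $\epsilon=2/(\sqrt B+2)$ and $\Delta=1/(1-\epsilon)$. We maintain positive gaps $g_j$ with $\sum_j1/g_j\le\epsilon$, starting from $g_j=4/\epsilon$. In each round, set
\[
r_j=g_j+\Delta,\qquad D=\Delta\sum_jr_j^{-2},\qquad\lambda_j=r_j^{-1}+r_j^{-2}/D .
\]
Then $|\lambda|\le\epsilon+1/\Delta=1$. Suppose $\langle\lambda,x\rangle\le1$, and put $y=\sum_jx_j/r_j$. Then $y<1$ and $\sum_jx_j/r_j^2\le(1-y)D$. So the new gaps $r_j-x_j$ are positive, and
\[
\sum_j\Bigl(\frac1{r_j-x_j}-\frac1{r_j}\Bigr)\le\frac{\sum_jx_j/r_j^2}{1-y}\le D\le\sum_j\Bigl(\frac1{g_j}-\frac1{r_j}\Bigr).
\]
The invariant is preserved. Positivity of the final gaps bounds each total by $4/\epsilon+B\Delta=(\sqrt B+2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The upper bound follows from Theorem~\ref{thm:main}(i), applied to lotteries. Since \eqref{eq:limit} is uniform in $\xi$, it suffices to prove the lower bound for $\delta>0$. Put $t=N_\cE$, and suppose that an adaptive design succeeds with $n\le t$ specimens.

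Set $\epsilon=(\log a/a)^{1/3}$, $B_0=\lceil\epsilon^{-2}\rceil$, $\ell=\lceil n/B_0\rceil$ and $B=\lceil n/\ell\rceil$. Then
\begin{equation}
B\le B_0,\qquad 1/B\le1/B_0+1/n,\qquad n\le B\ell\le n(1+1/B_0).
\label{eq:blocks}
\end{equation}
Pad the design to $B$ blocks of $\ell$ specimens.

\emph{One block.} Given $\lambda$, generate a block as follows. The design picks each experiment $e$ as usual. The observation and two nuisance states are then drawn from the alias $(T_0^e,T_1^e)$ of Lemma~\ref{lem:saddle}, coupled to share $Y$.

Let $Z\in\R^4$ collect the block sums of $a^{-1}\log(T_k^e/(w_k\otimes P_k^e))$ and $c^{-1}\log(T_k^e/(\mu_k\otimes P_k^e))$ for $k=0,1$, and put $X=Z_+$. Conditionally on the past, each unscaled sum is a log-likelihood ratio for the block. So \eqref{eq:saddle} and \eqref{eq:neg} give $\E\langle\lambda,X\rangle\le|\lambda|m$, where $m=\ell/t+1/a$. By Markov's inequality, the event
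\begin{equation}
\langle\lambda,X\rangle\le(1+1/B)\,|\lambda|\,m
\label{eq:good}
\end{equation}
has conditional probability at least $1/(B+1)$.

\emph{All blocks.} Put $m'=(1+1/B)(1+4/B)m$. Feed the vectors $X/m'$ of earlier blocks to Lemma~\ref{lem:barrier}, and let $\lambda$ be its weights rounded up to multiples of $1/B$. Then $|\lambda|\le1+4/B$, so \eqref{eq:good} implies the hypothesis of that lemma. With probability at least $(B+1)^{-B}$, every block satisfies \eqref{eq:good}. In that case each coordinate of the sum of the vectors $Z$ is at most
\[
x:=(\sqrt B+2)^2m'\le(1+CB^{-1/2})(B\ell/t+B/a).
\]

\emph{Fixing the weights.} There are at most $B^{4B}$ weight sequences. So one of them occurs together with this event with probability at least $(B+1)^{-5B}$. Now use that sequence regardless of the past. Paths that produce it keep their probabilities, so the four totals are still at most $x$ with probability at least $(B+1)^{-5B}$.

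Let $\mathbb T_k$ be the resulting law of the data and the nuisance states of family $k$. Let $\mathbb W_k$ be the product, over specimens, of the now deterministic laws $w_k$. The design probabilities appear in both $\mathbb T_k$ and $P_k(\mathbf y\mid\boldsymbol\theta)$, and they cancel. The four totals are therefore exactly $G_k/a$ and $H_k/c$ of Lemma~\ref{lem:com}, and \eqref{eq:pair} holds.

If $x\le1$, this gives $(B+1)^{-5B}\le2\exp\{-(1-x)a\}$. Since $B\log(B+1)\le C\epsilon a$, we obtain $x\ge1-C\epsilon$ in every case. Together with \eqref{eq:blocks},
\[
(1+C\epsilon+Cn^{-1/2})\,n\ge(1-C\epsilon)\,t .
\]
As $n\le t$, it follows that $n\ge(1-C\epsilon)t-C\sqrt t$.
\end{proof}

\end{document}
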